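# What Does It Cost to Let the Prompt Choose the Teams? The Sample Complexity of Routed Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent language-model systems divide a response among $K$ specialized agents. Su and Wu (2026) bounded the sample complexity of such systems by the dimension $d$ of one agent when subtasks are independent, and in terms of the total dimension $Kd$ when they are dependent. We study a regime between these two. On every prompt the task splits into independent teams of at most $q$ agents, but the prompt determines who works with whom. Fixed teams need only $O(qd/\varepsilon^2)$ prompts. For prompt-dependent teams we prove that the worst-case sample complexity is
$$\Theta\big(K^{1-1/q}\,d/\varepsilon^2\big)$$
for every fixed $q$ and all sufficiently large $d$. The exponent is approached already when $d$ is polynomial in $K$. In particular, working in pairs costs a factor $\sqrt K$, even if each agent emits a single token. The lower bound rests on a new family of locally decodable codes. These codes show that the Katz–Trevisan bound is tight over large alphabets for every constant number of queries.

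## 1 Introduction

Reinforcement learning is widely used to train large language models (LLMs) as agents. In single-agent reinforcement learning (SARL), one policy writes the whole response. In multi-agent reinforcement learning (MARL), $K$ smaller policies take turns, and each is rewarded for a subtask. One reason to prefer MARL is statistical: $K$ small problems may need fewer training prompts than one large problem.

Su and Wu [18] formalized this comparison in the Probably Approximately Correct (PAC) framework. For $K$ agents of dimension $d$ with independent subtasks, they obtain a sample complexity of about $d/\varepsilon^2$. This is a factor $K$ below their bound for a single agent of the same total size. For dependent subtasks, their bound grows with the total dimension and shows no saving.

**Existing Gap.** Su and Wu leave partially dependent subtasks to future work. If the agents form fixed teams of size $q$, the extension is routine, because each team acts as one larger agent. Their rewards, however, are arbitrary functions of the prompt, so the pattern of dependence can itself vary with the prompt. A verifier may check one solver on one question and a different solver on the next. Some LLM systems select their communication graph in this way by design [21]. We therefore ask: **If every prompt decomposes into small independent teams, but different prompts decompose differently, how much of the MARL advantage survives?**

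**Challenges.** *First*, the usual decomposition argument is unavailable. Any two agents may be teammates on some prompt, and a given team may appear in only a tiny fraction of the data. *Second*, a lower bound must make the system fit many more labels than any one team can store, while still getting most teams right on each prompt. This is a coding problem, and the codes we know from the literature fall polynomially short of what it requires.

**Contribution.** We determine the worst-case sample complexity up to a factor depending only on the team size.

- We prove that empirical reward maximization learns every task with teams of size at most $q$ from about $K^{1-1/q}d/\varepsilon^2$ prompts (Theorem 4.1). We prove a matching lower bound for all learners when $d$ is large (Theorem 4.2). The two bounds also match in the confidence level and the parameter radius.

- We deduce that the advantage of MARL over SARL is of order $K^{1/q}$ (Corollary 4.4), whereas fixed teams retain an advantage of order $K$ (Proposition 4.3). We also show that the lower bound needs some assumption on $d$ (Proposition 4.5).

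- We construct $q$-query locally decodable codes with $K$ symbols whose message is $\Omega_q(K^{1-1/q})$ times as long as one symbol (Theorem 4.7). Katz and Trevisan [10] proved that no larger ratio is possible. For $q=2$, the largest ratio we know from earlier work is about $K^{0.272}$.

## 2 Related Work

**Multi-Agent Learning with Sparse Dependence.** Our model is that of Su and Wu [18]. Sparse reward dependence has been studied in graphical bandits [4], bandits on hypergraphs [9], and bandits with network interference [1]. In those works the dependence graph is fixed, and the bounds are controlled by its local structure.

**Locally Decodable Codes.** Katz and Trevisan [10] showed that a $q$-query locally decodable code with $K$ symbols of $s$ bits encodes $O(K^{1-1/q}s)$ bits, for fixed $q$, noise rate and decoding advantage. Our upper bound adapts their random sampling of code symbols to metric entropy. Briët, Dvir and Gopi [6] discovered that such codes are equivalent to failures of uniform convergence for smooth functions on the Boolean cube. Theirs is the closest conceptual precedent for this paper.

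For small alphabets, the Katz–Trevisan bound has been improved substantially [2, 11, 20]. In the other direction, the simultaneous-message protocols for the addressing function [3, 5] give two-query codes whose message is about $K^{0.272}$ times as long as a symbol. The codes of Dvir and Gopi [7] have much shorter symbols than ours, but their ratio is $K^{o(1)}$. We know of no earlier construction attaining the exponent $1-1/q$.

**Coded Caching.** The basic step of our code is the coded multicast of Maddah-Ali and Niesen [12], in a form close to the arrays of Yan et al. [17]. Pudlák, Rödl and Sgall [14] earlier used protocols in which one player sends bits in the clear and another sends parities. To obtain polynomial size we use Nisan–Wigderson designs [13]. Nearly disjoint sets play a similar role in the Ruzsa–Szemerédi graphs of Fischer et al. [8], and such graphs were linked to caching in [15]. Our code applies the multicast recursively, treating each partial team as a user with a cache.

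## 3 Preliminaries and Problem Formulation

**Notation.** We write $[K]=\{1,\dots,K\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\asymp_q$ hides constants depending only on $q$. Logarithms are natural unless a base is shown.

### 3.1 MARL Formulation

A prompt $x$ is drawn from an unknown distribution $\mathbb D$. For $i=1,\dots,K$, agent $i$ generates a segment $y^{(i)}\sim\pi_{\theta_i}(\cdot\mid x,y^{(<i)})$, one token at a time. For $\theta=(\theta_1,\dots,\theta_K)$, define
$$F_\theta(x)=\mathbb E\Big[\frac1K\sum_{i=1}^K r_i\big(x,y^{(i)},y^{(<i)}\big)\,\Big|\,x\Big],\qquad J(\theta)=\mathbb E_{x\sim\mathbb D}F_\theta(x).$$
A *task* consists of the prompt space, the policy classes and the rewards.

**Definition 3.1 (Team size).** A task has *team size at most $q$* if every prompt $x$ has a partition $\mathcal P(x)$ of $[K]$ into sets of size at most $q$ with the following property. On prompt $x$, the policy and the reward of each agent depend on earlier segments only through the segments of its teammates. The teams are *fixed* if $\mathcal P(x)$ does not depend on $x$.

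The case $q=K$ is the dependent setting of [18]. When $q=1$, each agent's expected reward is a function of its own parameters, as in the proof of the independent bound of [18].

### 3.2 Sample Complexity under the PAC Framework

We use the regularity assumptions of [18].

**Assumption 3.2.** The following hold for every agent $i$.

1. The reward $r_i$ takes values in $[0,1]$.
2. The parameter $\theta_i$ ranges over a compact set $\Theta_i$ in the ball of radius $B_i$ in $\mathbb R^{d_i}$.
3. At every text state, the next-token distribution is $L_{\rm step}$-Lipschitz in $\theta_i$, from $\ell_2$ to $\ell_1$.
4. The segment has at most $T_{\max,i}$ tokens.

Put $L_{{\rm seq},i}=T_{\max,i}L_{\rm step}$, and let $\gamma$ be an upper bound on all the products $L_{{\rm seq},i}B_i$.

A learner knows the task, receives independent prompts $x_1,\dots,x_n\sim\mathbb D$, and returns parameters $\hat\theta$. An *empirical maximizer* maximizes $\hat J_n(\theta)=\frac1n\sum_jF_\theta(x_j)$, which is the estimator analysed in the appendices of [18].

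**Definition 3.3 (Sample complexity).** The sample complexity of a task is the least $n$ for which some learner satisfies
$$\Pr\big[J(\hat\theta)\ge\sup_\theta J(\theta)-\varepsilon\big]\ge1-\delta\quad\text{for every }\mathbb D.$$
Let $\mathrm N_q(K,d,\gamma;\varepsilon,\delta)$ be its supremum over tasks with $K$ agents, team size at most $q$, all $d_i\le d$, and all $L_{{\rm seq},i}B_i\le\gamma$.

## 4 Main Results

We first state the sample complexity bounds, then compare MARL with SARL, and finally describe the codes behind the lower bound. All proofs are in the appendices.

### 4.1 Sample Complexity Bounds for Prompt-Dependent Teams

**Theorem 4.1 (Upper bound).** *Consider a task with team size at most $q$, where $q\ge2$. Under Assumption 3.2, every empirical maximizer is $\varepsilon$-optimal with probability at least $1-\delta$ once*
$$n\ \ge\ C\,\frac{K^{-1/q}\big(\sum_{i=1}^Kd_i\big)\log(2+q\gamma)+\log(1/\delta)}{\varepsilon^2},$$
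*where $C$ is an absolute constant.*

Thus only a fraction $K^{-1/q}$ of the total dimension is charged. A random subset of the agents of roughly that density already contains a few complete teams on a typical prompt, and these teams estimate the reward. At $q=K$, the theorem also removes the factor $K^2$ from the dependent bound in [18, Theorem 4.2].

**Theorem 4.2 (Lower bound).** *Let $q\ge2$, $K\ge2q$, $\gamma\ge4$, $\varepsilon\le1/(32q)$ and $\delta\le1/8$.*

*(a) There is $d_0(K,q)$ such that, for all $d\ge d_0(K,q)$,*
$$\mathrm N_q(K,d,\gamma;\varepsilon,\delta)\ \gtrsim\ \frac{K^{1-1/q}\,d\log\gamma+\log(1/\delta)}{q^3\varepsilon^2}.$$

*(b) For every $\eta>0$ there is $C(q,\eta)$ such that, for all $d\ge K^{C(q,\eta)}$, the same bound holds with $K^{1-1/q-\eta}$ in place of $K^{1-1/q}$.*

*In the hard tasks, each $\Theta_i$ is a Euclidean ball, each segment is one binary token, and no policy reads another agent's segment.*

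In the range of part (a), the two theorems give
$$\boxed{\ \mathrm N_q(K,d,\gamma;\varepsilon,\delta)\ \asymp_q\ \frac{K^{1-1/q}\,d\log\gamma+\log(1/\delta)}{\varepsilon^2}\ }$$
Pairs cost a factor $K^{1/2}$, and triples cost $K^{2/3}$. The hard tasks involve no communication, so this cost does not come from errors propagating along a pipeline. It comes from the system's capacity to overfit, which increases when agents change partners.

### 4.2 Relative Sample Efficiency

For comparison, we record the routine bound for fixed teams.

**Proposition 4.3 (Fixed teams).** *If the teams are fixed and have size at most $q$, where $q\ge1$, then Theorem 4.1 holds with $q/K$ in place of $K^{-1/q}$.*

Let $\mathrm N_{\rm SARL}=\mathrm N_1(1,Kd,\gamma;\varepsilon,\delta)$ be the worst-case sample complexity of one agent with the same total dimension.

**Corollary 4.4 (MARL versus SARL).** *Under the hypotheses of Theorem 4.2(a), with $\delta=1/8$,*
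$$\frac{\mathrm N_q(K,d,\gamma;\varepsilon,\delta)}{\mathrm N_{\rm SARL}}\ \asymp_q\ K^{-1/q}.$$
*For $q=\lceil\log_2K\rceil$, the ratio is $\gtrsim(\log K)^{-3}$.*

Teams of any constant size therefore keep a polynomial advantage, equal to the $q$-th root of the advantage under independence. With teams of logarithmic size, the worst-case advantage is at most polylogarithmic.

The next result shows that the lower bound requires agents of some minimum size.

**Proposition 4.5 (Small agents).** *If $q=2$ and each agent has at most $M$ policies, the sample complexity is $O\big((M^2\log(2KM)+\log(1/\delta))/\varepsilon^2\big)$. Consequently, $\mathrm N_2=K^{o(1)}$ when $d=o(\log K)$ and $\gamma,\varepsilon,\delta$ are fixed.*

### 4.3 Codes That Attain the Katz–Trevisan Bound

Arrange $qm$ agents in $q$ layers, indexed by $[q]\times\mathbb Z_m$.

**Definition 4.6 (Team code).** A *$(q,m)$-team code* with message length $k$ and symbol length $s$ assigns to each agent $i$ a linear map $E_i:\mathbb F_2^k\to\mathbb F_2^s$. For each position $t\in[k]$, there must be a partition $\mathcal P_t$ of the agents into $m$ teams, each with one agent per layer, and linear functionals $\lambda_{i,t}$ such that
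$$\omega_t=\sum_{i\in e}\lambda_{i,t}\big(E_i(\omega)\big)\qquad\text{for all }e\in\mathcal P_t\text{ and all }\omega\in\mathbb F_2^k.$$

**Theorem 4.7 (Optimal team codes).** *Let $q,m\ge2$.*

*(a) For all $s\ge s_0(m,q)$, there is a $(q,m)$-team code with $k\ge\frac14m^{1-1/q}s$.*

*(b) For every $\eta>0$ there is $C(q,\eta)$ such that, for all $s\ge m^{C(q,\eta)}$, there is a $(q,m)$-team code with $k\ge\frac14m^{1-1/q-\eta}s$.*

A team code is locally decodable. If at most a $1/(4q)$ fraction of its symbols are corrupted, a uniformly random team of $\mathcal P_t$ returns $\omega_t$ with probability at least $3/4$. Part (a) therefore shows that the bound $k=O(K^{1-1/q}s)$ of [10] is tight for every fixed $q$. Part (b) shows that its exponent cannot be improved even for symbols of polynomially many bits.

**Example (pairs).** Let $m=g^2$. Index the message bits by $(c,\sigma)\in\mathbb Z_g^m\times\mathbb Z_m$, where the coordinates of $c$ are labelled by $\mathbb Z_m$. First-layer agent $u$ stores every bit with $c_u=0$. For every $c\in\mathbb Z_g^m$ and $w\in\mathbb Z_g$, second-layer agent $v$ stores the parity
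$$\sum_{u:\,c_u=0}\omega\big(c\text{ with }c_u\text{ replaced by }w,\ \ v-u\big).$$
Each agent stores a $1/\sqrt m$ fraction of the message length. Any agent $u$ occurring in this sum knows all the terms other than its own. Hence the pair $(u,v)$ recovers every bit with $\sigma=v-u$, and for each $\sigma$ these pairs form a perfect matching.

## 5 Concluding Discussion

We determined the worst-case number of prompts needed to train a system whose agents are regrouped into small teams on each prompt. A task can decompose into pairs on every prompt and still need $\sqrt K$ times as many prompts as a task with fixed pairs. When assessing a decomposition, it therefore matters whether the same decomposition serves all prompts.

**Limitations and Future Work.** The constant-factor lower bound needs $d$ exponential in a power of $K$, and the constant $C(q,\eta)$ in the polynomial version is large. For pairs, the polynomial cost first appears somewhere between $d\approx\log K$ and $d=\mathrm{poly}(K)$, and we do not locate this transition. Our bounds differ by a factor $O(q^3\log q)$ when $q$ grows. They count prompts and do not count the rollouts needed to evaluate policies on those prompts. Finally, the hard tasks are artificial, and we make no claim that deployed systems attain the worst case.

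## Appendix A: Proofs of the Upper Bounds

Write $Z=\sup_\theta|J(\theta)-\hat J_n(\theta)|$. An empirical maximizer is $2Z$-optimal. By the bounded differences inequality, with probability at least $1-\delta$,
$$Z\le\mathbb EZ+\sqrt{\log(1/\delta)/(2n)}.$$
It therefore suffices to bound $\mathbb EZ$.

We use symmetrization and Dudley's entropy integral in the following form [19, Chapters 4–5]. Suppose a class of $[0,1]$-valued functions has $L_2(Q)$ covering number at most $e^{H(\rho)}$ at radius $\rho$, for every finitely supported probability measure $Q$. Then its expected uniform deviation on $n$ samples is
$$\lesssim\ n^{-1/2}\Big(1+\int_0^1\sqrt{H(\rho)}\,d\rho\Big).\tag{1}$$

### A.1 From Policies to Team Values

**Lemma A.1.** *For a task with team size at most $q$,*
$$F_\theta(x)=\sum_{e\in\mathcal P(x)}\frac{|e|}K\,g_e(x,\theta_e),$$
*where $g_e\in[0,1]$ and $\theta_e=(\theta_i)_{i\in e}$. For every $\tau>0$ there are rounding maps $\theta_i\mapsto\tilde\theta_i\in\Theta_i$, each taking at most $(1+2q\gamma/\tau)^{d_i}$ values, that together change every $g_e$ by at most $\tau$.*

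*Proof.* Let $g_e$ be the expected average reward of the members of $e$. By Definition 3.1, it depends only on $x$ and $\theta_e$. Couple the team's generations under $\theta_e$ and $\theta'_e$ token by token. While the histories agree, a token of agent $i$ differs with probability at most $L_{\rm step}\|\theta_i-\theta_i'\|_2$. Hence
$$|g_e(x,\theta_e)-g_e(x,\theta'_e)|\le\sum_{i\in e}L_{{\rm seq},i}\|\theta_i-\theta_i'\|_2 .$$
Round $\theta_i$ to a nearest point of a maximal $\tau/(qL_{{\rm seq},i})$-separated subset of $\Theta_i$. Comparing volumes gives the stated bound on the size of this subset. ∎

### A.2 Covering Numbers via Random Subsets of Agents

**Lemma A.2.** *Let $q\ge2$ and $D=\sum_id_i$. For every finitely supported $Q$ and every $\rho\in(0,1]$, the $L_2(Q)$ covering number of $\{F_\theta\}$ at radius $\rho$ has logarithm at most*
$$\log2+\frac{92\,K^{-1/q}D}{\rho}\,\log\Big(1+\frac{16q\gamma}\rho\Big).$$

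*Proof.* Let $W$ be a finite set of parameter tuples whose functions $F_\theta$ are pairwise more than $\rho$ apart in $L_2(Q)$. A maximal such set gives a cover, so it suffices to bound $|W|$.

Apply Lemma A.1 with $\tau=\rho/8$, so that $\|F_\theta-F_{\tilde\theta}\|_\infty\le\rho/8$. Form a set $S\subseteq[K]$ by including each agent independently with probability
$$p=\min\Big\{1,\Big(\frac{256q}{K\rho^2}\Big)^{1/q}\Big\}\le\frac{23\,K^{-1/q}}\rho .$$
The inequality uses $q\ge2$. Define
$$F^S_\theta(x)=\sum_{e\in\mathcal P(x),\ e\subseteq S}p^{-|e|}\,\frac{|e|}K\,g_e(x,\tilde\theta_e).$$
For fixed $x$ and $\theta$, its mean is $F_{\tilde\theta}(x)$. The teams are disjoint, so the events $\{e\subseteq S\}$ are independent, and
$$\operatorname{Var}F^S_\theta(x)\le\sum_{e\in\mathcal P(x)}\frac{|e|^2}{K^2}\big(p^{-|e|}-1\big)\le\frac qK\big(p^{-q}-1\big)\le\frac{\rho^2}{256}.$$

Call $S$ *good for $\theta$* if
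$$\|F^S_\theta-F_{\tilde\theta}\|_{L_2(Q)}\le\rho/8\qquad\text{and}\qquad\sum_{i\in S}d_i\le4pD.$$
By Markov's inequality, each condition fails with probability at most $1/4$. Hence some $S$ is good for at least half of $W$.

Suppose this $S$ is good for $\theta,\theta'\in W$, and that $\tilde\theta_i=\tilde\theta_i'$ for all $i\in S$. Then $F^S_\theta=F^S_{\theta'}$, so $\|F_\theta-F_{\theta'}\|_{L_2(Q)}\le\rho/2$, which forces $\theta=\theta'$. Counting the possible rounded parameters on $S$ gives
$$|W|/2\le(1+16q\gamma/\rho)^{4pD}.$$
Taking logarithms completes the proof. ∎

### A.3 Proof of Theorem 4.1

We have $\log(1+16q\gamma/\rho)\le\log(1+16q\gamma)+\log(1/\rho)$. The function $\rho^{-1/2}\sqrt{1+\log(1/\rho)}$ is integrable on $(0,1]$, and $K^{-1/q}D\ge1$. Thus (1) and Lemma A.2 give
$$\mathbb EZ\lesssim\sqrt{\frac{K^{-1/q}D\log(2+q\gamma)}n}.$$
The theorem follows from the concentration bound at the start of this appendix. ∎

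### A.4 Proof of Proposition 4.3

For a fixed team $e$, put $d_e=\sum_{i\in e}d_i$. By Lemma A.1, the class $\{g_e(\cdot,\theta_e)\}$ has entropy at most $d_e\log(1+2q\gamma/\rho)$ at radius $\rho$. Apply (1) to each team, and then Jensen's inequality with weights $|e|/K$:
$$\mathbb EZ\lesssim\sum_e\frac{|e|}K\sqrt{\frac{d_e\log(2+q\gamma)}n}\le\sqrt{\frac{qD\log(2+q\gamma)}{Kn}}.\qquad∎$$

### A.5 Proof of Proposition 4.5

This is the familiar spectral form of the two-query lower bound of [11]. Let $z_\theta\in\{0,1\}^{KM}$ have a one in position $(i,\theta_i)$ for each agent $i$, and zeros elsewhere. Then $\|z_\theta\|_2^2=K$.

Define a symmetric matrix $A_x$ with $M\times M$ blocks as follows. For a team $\{i,j\}$, put the table of $g_{\{i,j\}}(x,\cdot,\cdot)$ in block $(i,j)$ and its transpose in block $(j,i)$. For a team $\{i\}$, put the values of $g_{\{i\}}(x,\cdot)$ on the diagonal of block $(i,i)$. All other entries are zero. Then $F_\theta(x)=z_\theta^\top A_xz_\theta/K$. Since the teams are disjoint, $\|A_x\|\le M$.

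For symmetric matrices of order $KM$ and independent random signs $\sigma_j$, the matrix Khintchine inequality [16] states that
$$\mathbb E\Big\|\sum_j\sigma_jA_j\Big\|\le\Big(2\log(2KM)\,\Big\|\sum_jA_j^2\Big\|\Big)^{1/2}.$$
Symmetrization now gives $\mathbb EZ\le2M\sqrt{2\log(2KM)/n}$, which proves the first claim.

For the second claim, round the parameters using Lemma A.1 with $\tau=\varepsilon/2$, and learn the rounded class to accuracy $\varepsilon/2$. This class has $M\le(1+8\gamma/\varepsilon)^d=K^{o(1)}$. ∎

## Appendix B: Construction of the Team Codes

Fix $q,m\ge2$ and an integer $\ell\ge0$. Set
$$a=\big\lfloor(1-1/q)\log_2m\big\rfloor,\qquad b=\big\lceil m^{2q/(\ell+1)}\big\rceil,\qquad h=qab,\qquad V=\sum_{i=0}^{\ell}\binom{qa}i .$$
A tuple $u\in\mathbb Z_m^j$ denotes the *partial team* consisting of agents $(1,u_1),\dots,(j,u_j)$.

### B.1 Nearly Disjoint Sets

**Lemma B.1.** *For each $1\le j<q$ there are sets $A_u\subseteq[h]$, indexed by $u\in\mathbb Z_m^j$, such that $|A_u|=ja$ and $|A_u\cap A_{u'}|\le\ell$ whenever $u\ne u'$.*

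*Proof.* Consider words in $[b]^{ja}$. The fraction of words that agree with a given word in more than $\ell$ positions is at most
$$2^{ja}b^{-(\ell+1)}\le m^q\,m^{-2q}=m^{-q}.$$
Since $m^j<m^q$, we can greedily choose $m^j$ words, any two of which agree in at most $\ell$ positions. Take their graphs, viewed as subsets of $[qa]\times[b]\cong[h]$. ∎

### B.2 The Recursive Encoding

**Lemma B.2.** *There is a $(q,m)$-team code with message length $k_0\le m^{q^2b}$ in which each agent stores at most $2Vm^{-(1-1/q)}k_0$ bits.*

*Proof.* **Message positions.** Index the message by $t=(t_1,\dots,t_q)\in T_1\times\dots\times T_q$, where
$$T_j=\{0,1\}^h\quad(j<q),\qquad T_q=\mathbb Z_m^{q-1}.$$
Since $2^a\le m$, the number of positions satisfies
$$k_0=(2^hm)^{q-1}\le m^{(qb+1)(q-1)}\le m^{q^2b}.$$

For each partial team $u\in\mathbb Z_m^j$, define a set $C_u\subseteq T_j$ by
$$C_u=\begin{cases}\{c\in\{0,1\}^h:\ c\text{ has at most }\ell\text{ ones in }A_u\},&j<q,\\[2pt] \{(u_2-u_1,\dots,u_q-u_1)\},&j=q.\end{cases}$$
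The density $\mu_j=|C_u|/|T_j|$ depends only on $j$, and
$$\mu_j\le V2^{-ja}\quad(j<q),\qquad\mu_q=m^{1-q}.\tag{2}$$

We define the stored bits layer by layer, maintaining the following invariant.

> $(\mathrm I_j)$ For every $u\in\mathbb Z_m^j$ and every position $t$ with $t_j\in C_u$, the bit $\omega_t$ is a linear combination of bits stored by the partial team $u$.

**First layer.** Agent $(1,u)$ stores all $\omega_t$ with $t_1\in C_u$. This takes $\mu_1k_0$ bits and establishes $(\mathrm I_1)$.

**Layer $j+1$.** Assume $(\mathrm I_j)$ for some $j<q$, and fix $v\in\mathbb Z_m$. The sets $C_{(u,v)}$, for $u\in\mathbb Z_m^j$, all have size $M=\mu_{j+1}|T_{j+1}|$. Enumerate each one as $\tau_{u,v}(1),\dots,\tau_{u,v}(M)$.

For $c\in\{0,1\}^h$ and $w\in\{0,1\}^{ja}$, let $c[A_u\leftarrow w]$ be the string obtained by writing $w$ into the coordinates $A_u$ in increasing order. Write a message bit as $\omega(t_j,t_{j+1};z)$, where $z$ lists the other $q-2$ coordinates of its position.

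For every $c\in\{0,1\}^h$, $w\in\{0,1\}^{ja}$, $i\in[M]$ and $z$, agent $(j+1,v)$ stores
$$\sum_{u\in\mathbb Z_m^j:\ c|_{A_u}=0}\omega\big(c[A_u\leftarrow w],\ \tau_{u,v}(i);\ z\big)\pmod2.\tag{3}$$
The number of stored bits is
$$2^h\cdot2^{ja}\cdot M\cdot\frac{k_0}{2^h|T_{j+1}|}=2^{ja}\mu_{j+1}k_0.\tag{4}$$

**Decoding.** Fix a partial team $(u,v)$ and a position $t$ with $t_{j+1}\in C_{(u,v)}$, say $t_{j+1}=\tau_{u,v}(i)$. Let $z$ list the coordinates of $t$ other than $t_j$ and $t_{j+1}$. Consider the parity (3) with
$$c=t_j[A_u\leftarrow0],\qquad w=t_j|_{A_u}.$$
The index $u$ occurs in this sum, and its term is $\omega_t$.

Any other term has an index $u'\ne u$, and its $j$-th coordinate is $c[A_{u'}\leftarrow w]$. This string vanishes on $A_u\setminus A_{u'}$, because $c$ vanishes on $A_u$. It therefore has at most $|A_u\cap A_{u'}|\le\ell$ ones in $A_u$, so it belongs to $C_u$. By $(\mathrm I_j)$, that term is a linear combination of bits stored by $u$. Subtracting all these terms from (3) leaves $\omega_t$. This proves $(\mathrm I_{j+1})$.

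**The partitions.** For a position $t$ with $t_q=(\sigma_2,\dots,\sigma_q)$, let $\mathcal P_t$ consist of the $m$ teams
$$u=(v,\ v+\sigma_2,\ \dots,\ v+\sigma_q),\qquad v\in\mathbb Z_m.$$
These teams partition the agents. Each satisfies $t_q\in C_u$, so each recovers $\omega_t$ linearly by $(\mathrm I_q)$. Grouping the terms of this linear combination by agent gives the functionals $\lambda_{i,t}$.

**Storage.** By (2) and (4), an agent in a layer $j<q$ stores at most
$$V2^{-a}k_0\le2Vm^{-(1-1/q)}k_0$$
bits. An agent in layer $q$ stores
$$2^{(q-1)a}m^{1-q}k_0\le m^{(q-1)^2/q-(q-1)}k_0=m^{-(1-1/q)}k_0$$
bits. ∎

### B.3 Proof of Theorem 4.7

Let $s_1=2Vm^{-(1-1/q)}k_0$. For $s\ge s_1$, encode $\lfloor s/s_1\rfloor\ge s/(2s_1)$ separate messages using Lemma B.2. Concatenate each agent's symbols and pad them to $s$ bits. The result is a team code with
$$k\ge\frac{m^{1-1/q}\,s}{4V}.$$

For part (a), take $\ell=0$, so that $V=1$.

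For part (b), choose $\zeta\in(0,1)$ with $\zeta\log_2(e^q/\zeta)\le\eta$, and take $\ell=\lfloor\zeta\log_2m\rfloor$. Then
$$V\le\zeta^{-\ell}(1+\zeta)^{qa}\le(e^q/\zeta)^{\zeta\log_2m}\le m^\eta.$$
Moreover, $\ell+1>\zeta\log_2m$ gives $b\le\lceil2^{2q/\zeta}\rceil$, a bound independent of $m$. Hence $s_1\le2m^{\eta+q^2b}\le m^{C(q,\eta)}$ for a suitable constant. ∎

## Appendix C: Proofs of the Lower Bound and Relative Efficiency

### C.1 From Team Codes to Hard Tasks

**Lemma C.1.** *Let $q,m\ge1$, $qm\le K\le2qm$ and $\gamma\ge4$. Suppose there is a $(q,m)$-team code with message length $k$ and symbol length $s=\lfloor d\log_2(\gamma/2)\rfloor$. Then, for $\varepsilon\le1/(32q)$ and $\delta\le1/8$,*
$$\mathrm N_q(K,d,\gamma;\varepsilon,\delta)\gtrsim\frac{k+\log(1/\delta)}{q^2\varepsilon^2}.$$

*Proof.* **Policies.** Let each $\Theta_i$ be the ball of radius $\gamma/2$ in $\mathbb R^d$. Unit balls around a maximal $1$-separated subset cover this ball, so the subset has at least $(\gamma/2)^d\ge2^s$ points. We may therefore choose points $\vartheta(\xi)$, for $\xi\in\mathbb F_2^s$, at pairwise distance at least $1$.

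A prompt is a pair $(t,o)\in[k]\times\{0,1\}$. On this prompt, each of the $qm$ agents of the code emits one binary token. Agent $i$ emits $1$ with probability
$$\varphi_{i,t}(\theta_i)=\max\Big\{0,\ 1-\operatorname{dist}\big(\theta_i,\{\vartheta(\xi):\lambda_{i,t}(\xi)=1\}\big)\Big\},$$
where the distance to the empty set is infinite. This function is $1$-Lipschitz, and $\varphi_{i,t}(\vartheta(\xi))=\lambda_{i,t}(\xi)$. Thus Assumption 3.2 holds with $L_{\rm step}=2$, $T_{\max,i}=1$ and $L_{{\rm seq},i}B_i=\gamma$.

**Rewards.** Order the agents by layer, and use the teams $\mathcal P_t$. The last member of each team receives reward $1$ if the team's tokens have parity $o$. All other rewards are zero. The remaining $K-qm$ agents form singleton teams and emit a fixed token.

Let $\psi_t(\theta)\in[0,1]$ be the probability that a uniformly random team of $\mathcal P_t$ has parity $1$.

**Distributions.** Put $\beta=16q\varepsilon\le1/2$. For $\omega\in\{0,1\}^k$, let $\mathbb D_\omega$ choose $t$ uniformly and set $o=\omega_t$ with probability $(1+\beta)/2$. Under $\mathbb D_\omega$,
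$$J(\theta)=\frac mK\Big(\frac{1+\beta}2-\beta\operatorname{err}_\omega(\theta)\Big),\qquad\operatorname{err}_\omega(\theta)=\frac1k\sum_t|\psi_t(\theta)-\omega_t|.$$
The parameters $\theta_i=\vartheta(E_i(\omega))$ have error zero, by the definition of a team code. Since $m/K\ge1/(2q)$,
$$\sup_{\theta'}J(\theta')-J(\theta)\ge8\varepsilon\operatorname{err}_\omega(\theta).\tag{5}$$

**The dimension term.** The Kullback–Leibler divergence between the Bernoulli laws with means $(1\pm\beta)/2$ is
$$\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2.$$
Suppose $n\le k/(6\beta^2)$. If $\omega$ and $\omega'$ differ in one position, the divergence between $\mathbb D_\omega^n$ and $\mathbb D_{\omega'}^n$ is at most $3\beta^2n/k\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Now let $\omega$ be uniform, and pair the values of $\omega$ that differ only at $t$. For any learner and every $t$, this gives
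$$\mathbb E|\psi_t(\hat\theta)-\omega_t|\ge\tfrac12\big(1-\tfrac12\big)=\tfrac14.$$
Thus $\operatorname{err}_\omega(\hat\theta)\in[0,1]$ has mean at least $1/4$, so it exceeds $1/8$ with probability at least $1/7$. By (5), there is an $\omega$ for which the learner fails with probability at least $1/7>\delta$. Hence the sample complexity exceeds $k/(6\beta^2)$.

**The confidence term.** Fix $t=1$, and consider the two prompt distributions in which $o=1$ has probability $(1+\beta)/2$ and $(1-\beta)/2$, respectively. The calculation leading to (5) shows that an $\varepsilon$-optimal output has $\psi_1>1/2$ under the first and $\psi_1<1/2$ under the second. A successful learner therefore distinguishes them with both error probabilities at most $\delta$.

By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-3\beta^2n}$. Hence
$$n\ge\frac{\log(1/(4\delta))}{3\beta^2}\ge\frac{\log(1/\delta)}{9\beta^2}.$$
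Combining the two bounds proves the lemma. ∎

### C.2 Proof of Theorem 4.2

Take $m=\lfloor K/q\rfloor$. Then $m\ge2$ and $qm\le K\le2qm$. Since $\gamma\ge4$, the symbol length $s=\lfloor d\log_2(\gamma/2)\rfloor$ satisfies $s\ge d$ and $s\ge\frac14d\log_2\gamma$.

If $d\ge s_0(m,q)$, Theorem 4.7(a) supplies a code with
$$k\gtrsim\frac{K^{1-1/q}\,d\log\gamma}q.$$
If $d\ge K^{C(q,\eta)}$, Theorem 4.7(b) supplies a code satisfying the same bound with an additional factor $K^{-\eta}$. Lemma C.1 now gives both parts. ∎

### C.3 Proof of Corollary 4.4

The identity map is a $(1,1)$-team code with $k=s$. Applying Lemma C.1 and Proposition 4.3 to one agent of dimension $Kd$ shows that $\mathrm N_{\rm SARL}$ is within absolute constant factors of $Kd\log\gamma/\varepsilon^2$.

Dividing the bounds of Theorems 4.1 and 4.2(a) by this quantity gives
$$q^{-3}K^{-1/q}\ \lesssim\ \frac{\mathrm N_q}{\mathrm N_{\rm SARL}}\ \lesssim\ K^{-1/q}\log(2q).$$
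This proves the first claim. For $q=\lceil\log_2K\rceil$ we have $K^{-1/q}\ge1/2$, which proves the second. ∎
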